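\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Periodic Stabilization of Driftless Systems under Switching Input Gains with an Application to Rolling Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
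\maketitle

\begin{abstract}
Continuous time-periodic feedback stabilizes every bracket generating driftless system. This paper studies how much of that result survives when each input is multiplied by its own unknown gain, which may switch without dwell time. The input fields are independent and bracket generating at the target, and one region of attraction must serve all admissible gains. If the gains are persistently exciting with known constants, a locally exponentially convergent periodic stabilizer always exists. If they are only known to be bounded away from zero, a new topological obstruction appears: for two inputs and a target at which certain bracket distributions have constant rank, a periodic stabilizer exists if and only if Pomet's rank condition holds. For more inputs, a necessary condition and a sufficient condition are given. If the gains are persistently exciting with unknown constants, a periodic stabilizer exists only for fully actuated systems. As an application, periodic feedback can give a ball rolled along two fixed directions every finite gain margin, but not an infinite one.
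\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{rockett's} condition \cite{Bro} shows that a driftless system with independent input fields and fewer inputs than states has no continuous time-invariant stabilizer. Coron \cite{Cor92} proved that periodic time dependence removes this obstruction for every bracket generating system. Pomet \cite{Pom} gave an explicit damping design under a stronger hypothesis, namely, that the input fields and their repeated brackets with \emph{one} of them span the state space. For nominal stabilization this hypothesis is dispensable, even within the damping approach \cite{Cor94}.

Many designs have followed. Chained systems were treated in \cite{Sam}. Oscillating controls give exponential or faster convergence \cite{MPS,Zuy,GHZ} and allow output feedback \cite{Sut}. Robustness has mostly been studied for perturbations of the vector fields. These can destabilize continuous homogeneous stabilizers \cite{LMS}, and they can be handled by periodically updated open-loop controls \cite{MS}. Recent refinements of Brockett's condition \cite{CJ,JSJ} concern time-invariant feedback.

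Switching introduces a different uncertainty. Lee, Tan, Su, and Mareels \cite{LTSM} developed an invariance principle that needs no dwell time. They used it to bring unicycles to consensus under an integral connectivity condition on windows of length $T$. Their controller combines damping with an excitation of period larger than $2T$, and that excitation is never interrupted by the switching. It is natural to ask what remains possible for a general nonholonomic system when the switching acts on every input, including those that carry the excitation. For linear systems, inputs multiplied by an unknown persistently exciting signal were studied in \cite{CCLS,CS}.

The same question contains a classical one on gain margins. If a driftless system has a continuous time-invariant stabilizer, then damping along a converse Lyapunov function stabilizes it for all input gains bounded away from zero; see \cite{SJK} for such margins. Thus, in the time-invariant theory, an infinite gain margin comes with stabilizability. To our knowledge, it has not been decided whether the same holds for periodic feedback. This paper shows that it does not.

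Two difficulties have to be overcome. First, a Lie bracket is produced by motions whose first-order effects cancel, and independent gains destroy the cancellation. Second, a negative result must cover every continuous periodic feedback, while Brockett's degree argument no longer applies to the closed-loop vector field. The first difficulty is met by locking the state to a slowly moving grid. The second is met by applying a degree argument to all the motions that the \emph{gains} can extract from a given feedback.

The contributions, for input fields that are independent and bracket generating at the target and for a region of attraction common to all gains of the class, are the following.
\begin{enumerate}
\item A necessary rank condition is obtained for periodic stabilization with infinite gain margin at a regular target. With two inputs it is also sufficient, and it is exactly Pomet's hypothesis.
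\item Every such system is shown to be locally stabilizable by periodic feedback under independent outages without dwell time, provided that the excitation constants are known.
\item If these constants are unknown, periodic feedback is shown to succeed only under full actuation.
\item The criterion is evaluated for the unicycle, the rolling ball, and two-input invariant systems on Lie groups.
\end{enumerate}

Section \ref{sec-pre} formulates the problem and Section \ref{sec-main} states the results. Section \ref{sec-app} contains the applications, and Section \ref{sec-con} concludes. The longer proofs are in the Appendix.

\medskip
\textbf{Notations}
\begin{enumerate}
\item $I=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm.
\item Smooth means $C^\infty$. The smooth real functions with compact support in $U$ form $C_c^\infty(U)$.
\item For a vector field $Y$, $e^{tY}$ is its flow, $YV$ is the derivative of a function $V$ along it, and $\ad_YZ=[Y,Z]$. Its image under a diffeomorphism $\psi$ is $\psi_*Y$.
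\item For a set $\mathcal{C}$ of vector fields, $\mathcal{C}(x)=\{Y(x)\,|\,Y\in\mathcal{C}\}$.
\end{enumerate}

\section{Preliminaries}\label{sec-pre}

\subsection{Switching Gains: Stability Concept}

Consider
\begin{align}\label{eq-sys}
\dot x=\sum_{k=1}^m a_k(t)\,u_k\,g_k(x),\quad x\in\R^n,
\end{align}
where the fields $g_k$ are smooth. The gain $a:[0,\infty)\to[0,1]^m$ is measurable and is not available to the controller. The following classes are used.
\begin{itemize}
\item For $0<\tau\le T$, $\A(\tau,T)$ consists of the gains with $\int_t^{t+T}a_k(s)\,\mathrm{d}s\ge\tau$ for all $t\ge0$ and $k\in I$.
\item For $0<\varepsilon\le1$, $\A_\varepsilon$ consists of the gains with values in $[\varepsilon,1]^m$, and $\A_+=\bigcup_{\varepsilon}\A_\varepsilon$.
\item $\A_{\rm pe}=\bigcup_{\tau,T}\A(\tau,T)$.
\end{itemize}
Notice that $\A_\varepsilon\subseteq\A(\varepsilon,1)$, so that $\A_+\subseteq\A_{\rm pe}$. A gain in $\A(\tau,T)$ may switch arbitrarily fast, and it need not ever make two inputs available at the same time.

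A \emph{periodic feedback} is a continuous map $u:\R\times\R^n\to\R^m$ with $u(t,0)=0$ and $u(t+P,x)=u(t,x)$ for some $P>0$. Solutions are taken in the sense of Carath\'eodory and need not be unique.

\begin{Definition}\label{def-stab}
A feedback is \emph{$\A$-stabilizing} if there is a neighborhood $\cN$ of the origin with the following property. For every $a\in\A$, the origin is Lyapunov stable, and every maximal solution starting in $\cN$ is forward complete and tends to the origin. The feedback is \emph{uniformly $\A$-stabilizing} if these solutions obey one class $\mathcal{KL}$ estimate for all $a\in\A$ and all initial times.
\end{Definition}

An $\A_+$-stabilizing feedback is said to have \emph{infinite gain margin}. Global stabilization is the case $\cN=\R^n$, so the negative results below apply to it in particular.

\begin{Remark}
Every gain in $\A_\varepsilon$ is a weak* limit of piecewise constant signals with values in $\{\varepsilon,1\}^m$. If the feedback is locally Lipschitz in $x$ off the origin, a $\mathcal{KL}$ estimate passes to such limits. Uniform $\A_\varepsilon$-stabilization is then the same as uniform stabilization of a switched system with $2^m$ modes and no dwell time.
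\end{Remark}

\subsection{Bracket Distributions}

For $S\subseteq S'\subseteq I$, let $\D_{S,S'}(x)$ be the span of the vectors
\begin{align}\label{eq-br}
\ad_{g_{i_1}}\cdots\ad_{g_{i_l}}g_k(x),\quad l\ge0,~i_1,\dots,i_l\in S,~k\in S'.
\end{align}
Write
\begin{align*}
\cL_S=\D_{S,S},\qquad \cM_S=\D_{S,I}.
\end{align*}
Thus $\cL_S$ is spanned by the Lie algebra of the inputs in $S$, whereas $\cM_S$ allows one further factor from outside $S$.

\begin{Assumption}\label{ass-1}
The vectors $g_1(0),\dots,g_m(0)$ are linearly independent, and $\cL_I(0)=\R^n$.
\end{Assumption}

\begin{Assumption}\label{ass-2}
The origin is \emph{regular}: each $\D_{S,S'}$ has constant dimension near it.
\end{Assumption}

The finitely many dimensions involved are lower semicontinuous, so regular points form an open dense set. For invariant systems on Lie groups, every point is regular.

Let $j\in S$ and let $\chi$ be smooth. The bracket of $\chi g_j$ with any field in \eqref{eq-br} takes its values in $\D_{S,S'}$. Hence, where the dimension is constant,
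\begin{align}\label{eq-inv}
\text{the flow of $\chi g_j$, $j\in S$, preserves $\D_{S,S'}$.}
\end{align}
We also use the Trotter and commutator formulas. They express the flows of $Y+Z$ and $[Y,Z]$ as locally uniform limits of compositions of flows of $Y$ and $Z$. The first formula uses only positive times.

\section{Periodic Stabilization under Switching Gains}\label{sec-main}

\subsection{Infinite Gain Margin}

The main result is the following obstruction. It is proved in Appendix \ref{app-obs}.

\begin{Theorem}\label{thm-obs}
Suppose Assumptions \ref{ass-1} and \ref{ass-2} hold. If \eqref{eq-sys} has an $\A_+$-stabilizing periodic feedback, then there is $S\subseteq I$ with
\begin{align}\label{eq-cond}
\cL_S(0)\ne\R^n\quad\text{and}\quad\cM_S(0)=\R^n.
\end{align}
\end{Theorem}

\begin{Remark}
For $S=\emptyset$, \eqref{eq-cond} is Brockett's condition $m=n$. In general, $S$ stands for the inputs that the feedback moves back and forth near a given state. If these inputs generate the whole tangent space, then the gains can steer the state at will and hold it on a closed orbit. If they do not, then only the directions in $\cM_S$ are produced to first order in the remaining inputs. A degree argument shows that these directions must fill $\R^n$ somewhere.
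\end{Remark}

When $S$ is a singleton, \eqref{eq-cond} contains Pomet's condition
\begin{align}\label{eq-pomet}
\spn\{\ad_{g_j}^lg_k(0)\,|\,l\ge0,~k\in I\}=\R^n\quad\text{for some }j\in I.
\end{align}
Suppose it holds with $j=1$. Choose coordinates $x=(y,z)\in\R\times\R^{n-1}$ near the origin in which $g_1=\partial/\partial y$. Let $V=\|z\|^2/2$ and $h(z)=\|z\|^2/(1+\|z\|^2)$. Let $\kappa$ be a smooth function that vanishes on $(-\infty,0]$ and is positive elsewhere. Define
\begin{align}\label{eq-law}
\begin{split}
u_1&=-y+h(z)\sin t,\\
u_k&=-\kappa(\|z\|^2-y^2)\,g_kV,\quad k\ge2.
\end{split}
\end{align}
This is a variant of the damping laws of \cite{Pom,Sam}. The factor $\kappa$ keeps the other inputs from pushing $y$ away when $a_1$ is small.

\begin{Proposition}\label{prop-suf}
Suppose Assumption \ref{ass-1} and \eqref{eq-pomet} hold. Then the smooth feedback \eqref{eq-law}, cut off away from the origin, is uniformly $\A_\varepsilon$-stabilizing for every $\varepsilon$, with $\cN$ independent of $\varepsilon$. If $g_1=\partial/\partial y$ and the rank condition hold on all of $\R^n$, then no cutoff is needed and $\cN=\R^n$.
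\end{Proposition}

The proof is in Appendix \ref{app-suf}. For two inputs, the two conditions meet.

\begin{Corollary}\label{cor-two}
Let $m=2$, and suppose Assumptions \ref{ass-1} and \ref{ass-2} hold. Then \eqref{eq-sys} has a periodic feedback with infinite gain margin if and only if \eqref{eq-pomet} holds. In that case the feedback can be chosen smooth.
\end{Corollary}

\begin{Proof}
Sufficiency is Proposition \ref{prop-suf}. Conversely, the set $S$ in Theorem \ref{thm-obs} differs from $I$, so it is contained in some $\{j\}$. Hence $\cM_{\{j\}}(0)\supseteq\cM_S(0)=\R^n$.
\end{Proof}

\subsection{Outages with Known Constants}

No obstruction remains when $(\tau,T)$ is known. For positive integer weights $\nu_1,\dots,\nu_n$ with product $\nu$, let
\begin{align*}
\delta_sx=(s^{\nu_1}x_1,\dots,s^{\nu_n}x_n),\quad
\rho(x)=\Big(\sum_{i=1}^n x_i^{2\nu/\nu_i}\Big)^{1/(2\nu)}.
\end{align*}
Then $\rho(\delta_sx)=|s|\rho(x)$. Under Assumption \ref{ass-1}, the nilpotent approximation theorem \cite{Her,Bel} provides local coordinates and weights such that the fields
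\begin{align}\label{eq-gs}
g_k^s(x)=s\,\delta_s^{-1}g_k(\delta_sx)
\end{align}
extend smoothly to $s=0$, and $g_1^0,\dots,g_m^0$ are bracket generating on $\R^n$. These coordinates are used in this subsection. The system is called \emph{homogeneous} if $g_k^s=g_k$ on $\R^n$ for all $s$ and $k$.

The design rests on a finite list of single-input motions whose durations do not matter (see Appendix \ref{app-list}).

\begin{Proposition}\label{prop-list}
Under Assumption \ref{ass-1}, there are $R>0$, $C\ge1$, and fields $F_l=v_lg_{k_l}$, $l=1,\dots,q$, with the following properties.
\begin{enumerate}
\item[a)] Each $v_l$ is smooth off the origin, and $|v_l|\le C\rho$.
\item[b)] $\rho(e^{sF_l}x)\le C\rho(x)$ for all $s\in\R$.
\item[c)] If $\rho(x)\le R$ and $s_1,\dots,s_q\ge1$, then
\begin{align*}
\rho(e^{s_qF_q}\circ\cdots\circ e^{s_1F_1}(x))\le\rho(x)/2.
\end{align*}
\end{enumerate}
For homogeneous systems one can take $R=\infty$.
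\end{Proposition}

\begin{Theorem}\label{thm-known}
Under Assumption \ref{ass-1}, for all $0<\tau\le T$ there is a uniformly $\A(\tau,T)$-stabilizing periodic feedback that is smooth for $x\ne0$. Its solutions with $x(t_0)\in\cN$ satisfy
\begin{align}\label{eq-exp}
\rho(x(t))\le Ke^{-\gamma(t-t_0)}\rho(x(t_0)),\quad t\ge t_0,
\end{align}
where $K,\gamma>0$ do not depend on $a$ or $t_0$. For homogeneous systems, $\cN=\R^n$.
\end{Theorem}

\begin{Proof}
Divide the period into $q$ slots. In slot $l$, apply $u_{k_l}=\vartheta_l(t)v_l(x)$ and set the other inputs to zero. Here $\vartheta_l\ge0$ is smooth, is supported inside the slot, and equals one on an interval of length $T\lceil1/\tau\rceil$. The slot acts as $e^{s_lF_l}$ with $s_l=\int\vartheta_la_{k_l}\,\mathrm{d}t\ge1$. By b), no solution leaves the origin, and $\rho$ grows by at most $C^q$ during any part of a period. By c), a full period halves $\rho$ when $\rho\le R$. Thus \eqref{eq-exp} holds with $\cN=\{\rho\le RC^{-q}\}$.
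\end{Proof}

In particular, every finite gain margin can be achieved, since $\A_\varepsilon\subseteq\A(\varepsilon,1)$.

\subsection{Outages with Unknown Constants}

If $(\tau,T)$ is unknown, periodic feedback can do no more than time-invariant feedback (see Appendix \ref{app-pe}).

\begin{Theorem}\label{thm-pe}
Under Assumption \ref{ass-1}, \eqref{eq-sys} has an $\A_{\rm pe}$-stabilizing periodic feedback if and only if $m=n$.
\end{Theorem}

\begin{Remark}
Periodicity cannot be omitted from Theorems \ref{thm-obs} and \ref{thm-pe}. For a homogeneous system, repeat the list of Proposition \ref{prop-list} with slots whose lengths tend to infinity. For each $a\in\A_{\rm pe}$, all but finitely many cycles halve $\rho$, and b) bounds the effect of the others. This feedback is globally $\A_{\rm pe}$-stabilizing, but its convergence is not uniform in the initial time when $m\ge 2$.
\end{Remark}

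\begin{Remark}
The common neighborhood $\cN$ cannot be omitted from Theorem \ref{thm-obs} either. Multiply the feedback of Theorem \ref{thm-known} by $\rho^{-1/2}$. It stays continuous by a). For $a\in\A_\varepsilon$, all durations $s_l$ exceed one as soon as $\rho$ is small compared with $\varepsilon^2$. The origin is therefore locally asymptotically stable for each $\varepsilon$. When \eqref{eq-cond} fails for all $S$, Theorem \ref{thm-obs} shows that no neighborhood lies in all these regions of attraction.
\end{Remark}

\section{Application to Wheeled and Rolling Robots}\label{sec-app}

\subsection{The Unicycle}

Let $z\in\R^2$ be the position and $\theta\in\R$ the heading, as in \cite{LTSM}, with
\begin{align*}
\dot\theta=a_1u_1,\qquad\dot z=a_2u_2(\cos\theta,\sin\theta).
\end{align*}
Here $g_1=\partial/\partial\theta$, and $g_1,g_2,[g_1,g_2]$ span $\R^3$ everywhere. Thus \eqref{eq-law} with $y=\theta$ is a global stabilizer with infinite gain margin. By Theorems \ref{thm-known} and \ref{thm-pe}, periodic feedback can locally tolerate independent outages of steering and drive for any given $(\tau,T)$, but no single periodic feedback tolerates them for all $(\tau,T)$.

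\subsection{Invariant Systems on Lie Groups}

\begin{Corollary}\label{cor-lie}
Let $g_1,g_2$ be left-invariant fields that generate the Lie algebra $\mathfrak g$ of a Lie group. If the centralizers of $g_1$ and $g_2$ both have dimension at least three, then no periodic feedback stabilizes a point with infinite gain margin.
\end{Corollary}

\begin{Proof}
Assumptions \ref{ass-1} and \ref{ass-2} hold in any chart. The image of $\ad_{g_j}$ has dimension at most $n-3$. Adding $g_1$ and $g_2$ gives $\dim\cM_{\{j\}}\le n-1$, and Corollary \ref{cor-two} applies.
\end{Proof}

In a semisimple Lie algebra, every centralizer has dimension at least the rank. Corollary \ref{cor-lie} therefore covers \emph{every} controllable two-input invariant driftless system on $\mathrm{SU}(N)$, $N\ge4$, and on $\mathrm{SO}(N)$, $N\ge6$. It also covers the homogeneous system on $\R^5$ with
\begin{align*}
g_1=\partial_1,\quad g_2=\partial_2+x_1\partial_3+\tfrac12x_1^2\partial_4+x_1x_2\partial_5,
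\end{align*}
whose five-dimensional Lie algebra has center $\spn\{\partial_4,\partial_5\}$.

\subsection{The Rolling Ball}

A ball that rolls on a plane without slipping or twisting is an invariant system on $\R^2\times\mathrm{SO}(3)$ \cite{Jur}. Let $p\in\R^2$ be the contact point. Let $E_1,E_2,E_3$ be left-invariant fields on $\mathrm{SO}(3)$ with $[E_1,E_2]=E_3$ and its cyclic permutations. Rolling along the two axes is given by $X_i=\partial/\partial p_i+E_i$, $i=1,2$.

Suppose that the two actuators roll the ball along fixed independent directions. Then $\mathfrak g=\R^2\oplus\mathfrak{so}(3)$, in which every centralizer has dimension at least three. By Theorem \ref{thm-known} and Corollary \ref{cor-lie}, periodic feedback achieves every finite gain margin, but not an infinite one.

The conclusion depends on the arrangement of the actuators, and not only on the rolling constraint. Consider the polar arrangement
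\begin{align*}
g_1=-p_2X_1+p_1X_2,\qquad g_2=p_1X_1+p_2X_2
\end{align*}
near a target with $p\ne0$. Direct computation gives
\begin{align*}
\ad_{g_1}g_2&=-\|p\|^2E_3,\\
\ad_{g_1}^2g_2&=-\|p\|^2(p_1E_1+p_2E_2),\\
\ad_{g_1}^3g_2&=-\|p\|^2(-p_2E_1+p_1E_2-\|p\|^2E_3).
\end{align*}
Together with $g_1$ and $g_2$, these span the tangent space. Proposition \ref{prop-suf} then gives a smooth local stabilizer with infinite gain margin.

\section{Conclusion}\label{sec-con}

For two-input driftless systems at a regular point, three levels of uncertainty in the gains correspond to three classical conditions. Periodic feedback with a common region of attraction needs only bracket generation when the excitation constants are known. It needs exactly Pomet's condition for an infinite gain margin, and exactly Brockett's condition when the constants are unknown. For three or more inputs, the gap between \eqref{eq-cond} and \eqref{eq-pomet} is not closed here. It also remains open whether nonperiodic feedback can avoid the obstructions while keeping the convergence uniform in the initial time.

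\appendix
\section*{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm-obs}}\label{app-obs}

Let $u$ be $\A_+$-stabilizing with period $P$. Choose $r>0$ so small that $\Omega=\{0<\|x\|<2r\}$ lies in $\cN$, the $g_k$ are independent on $\Omega$, and all $\D_{S,S'}$ have constant dimension on $\Omega\cup\{0\}$. Let $\Sp=\{\|x\|=r\}$. A gain on $[0,NP]$ can be repeated periodically, so the following holds.
\begin{itemize}
\item[(N)] No solution with a gain in $\A_+$ satisfies $x(0)=x(NP)\in\Omega$ for an integer $N\ge1$.
\end{itemize}

\subsubsection*{Step 1 -- The motions available to the gains}
For $\sigma=\pm1$, define the open set
\begin{align*}
U_k^\sigma=\{x\in\Omega\,|\,\sigma u_k(t,x)>0\text{ for some }t\}.
\end{align*}
A \emph{basic field} is a field $\sigma\chi g_k$ with $0\le\chi\in C_c^\infty(U_k^\sigma)$.

For a set $\mathcal C$ of fields, let $O_k(\mathcal C)$ be the open set of points $x$ such that $\pm\chi g_k\in\mathcal C$ for some $\chi$ with $\chi(x)\ne0$. Let $\W$ be the smallest set $\mathcal C$ of smooth compactly supported fields on $\Omega$ such that
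\begin{enumerate}
\item[i)] $\mathcal C$ contains the basic fields;
\item[ii)] $\mathcal C$ is closed under addition and under multiplication by nonnegative smooth functions;
\item[iii)] $(e^{\chi g_k})_*\mathcal C\subseteq\mathcal C$ for all $k$ and all $\chi\in C_c^\infty(O_k(\mathcal C))$.
\end{enumerate}
It exists because these properties pass to intersections. The construction is a localized form of the enlargement technique of Jurdjevic and Kupka \cite{JK}.

Under ii), if $\pm Z\in\mathcal C$, then $fZ\in\mathcal C$ for every $f\in C_c^\infty(\Omega)$, since $fZ=(f+c)Z+c(-Z)$ for a large constant $c$. A partition of unity then shows that $\chi g_k\in\mathcal C$ for all $\chi\in C_c^\infty(O_k(\mathcal C))$.

Write $O_k=O_k(\W)$ and $S(x)=\{k\,|\,x\in O_k\}$. Let $\G$ be the group generated by the maps $e^{\chi g_k}$ with $k\in I$ and $\chi\in C_c^\infty(O_k)$. The finite sums of fields $\psi_*Y$, with $\psi\in\G$ and $Y$ basic, lie in $\W$ and satisfy i)--iii). Hence they make up all of $\W$.

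\begin{Lemma}\label{lem-str}
Fix $x\in\Omega$. Let $S=S(x)$, let $L$ be the $\G$-orbit of $x$, and let
\begin{align*}
S'=S\cup\{k\,|\,L\text{ meets }U_k^{+1}\cup U_k^{-1}\}.
\end{align*}
\begin{enumerate}
\item[a)] $\W$ contains every smooth section of $\cL_S$ supported sufficiently near $x$. Moreover, $S(y)=S$ on $L$, and $L$ is an open subset of a leaf of $\cL_S$.
\item[b)] $\spn\W(x)=\D_{S,S'}(x)$.
\item[c)] If the convex cone $\W(x)$ is a linear subspace, then $S'=S$.
\end{enumerate}
\end{Lemma}

\subsubsection*{Step 2 -- Realizing these motions}
Let $M$ be either $\Omega$ or an orbit $L$ of positive dimension with $S'=S$, endowed with its leaf topology. In the second case, $u_k$ vanishes on $L$ for $k\notin S$, and all fields of $\W$ are tangent to $L$ by Lemma \ref{lem-str}~b).

A \emph{reduced feedback} on $M$ is a smooth map $w:(0,NP)\times M\to\R^m$ with compact support, where $N\ge1$ is an integer, such that $w_k(t,x)$ always lies between $0$ and $u_k(t,x)$. Its \emph{end map} is the time-$NP$ map of $\dot x=\sum_kw_k(t,x)g_k(x)$ on $M$.

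\begin{Lemma}\label{lem-app}
For $Y\in\W$ and $0\le\chi\in C_c^\infty(M)$, the map $e^{\chi Y}:M\to M$ is a locally uniform limit of end maps.
\end{Lemma}

For $0<s\le1$, every solution of
\begin{align}\label{eq-hom}
\dot x=\sum_{k=1}^m\big((1-s)w_k(t,x)+s\,u_k(t,x)\big)g_k(x)
\end{align}
is a closed-loop solution of \eqref{eq-sys} for a gain in $\A_s$. Indeed, along the solution take $a_k=s+(1-s)w_k/u_k$ where $u_k\neq0$, and $a_k=1$ elsewhere. Together with (N), this gives the following analogue of Brockett's condition.

\begin{Lemma}\label{lem-deg}
Let $\mathcal C\subseteq\W$ be a convex cone containing zero. Suppose some vector $v\in\R^n$ lies in none of the cones $\mathcal C(x)$, $x\in\Sp$. Then $\mathcal C(x)$ is a linear subspace for some $x\in\Sp$.
\end{Lemma}

Neither Lemma \ref{lem-deg} nor the case $M=\Omega$ of Lemma \ref{lem-app} uses Assumption \ref{ass-2}.

\subsubsection*{Step 3 -- No cone $\W(x)$ is a subspace}
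Suppose that $\W(x)$ is a subspace, so that $S'=S$. If $S=\emptyset$, then $u(t,x)=0$ for all $t$, which contradicts (N).

Otherwise, let $B\subset L$ be a small closed coordinate ball around $x$. By Lemma \ref{lem-str}~a), $\W$ contains a field whose flow contracts $B$ radially. By Lemma \ref{lem-app}, the end map of some reduced feedback $w$ on $L$ sends $B$ into its interior.

Equation \eqref{eq-hom} is a differential equation on $L$. Replace the functions $u_k$, $k\in S$, by smooth approximations $u_k^i$ that converge locally uniformly as $i\to\infty$. The resulting equation is an $O(s)$ perturbation of the smooth equation with $s=0$, uniformly in $i$. By Gronwall's inequality, one can fix $s>0$ such that, for all $i$, the solutions from $B$ stay in one compact subset of $L$ on $[0,NP]$ and end in $B$.

Brouwer's theorem gives solutions with $x^i(0)=x^i(NP)\in B$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution of \eqref{eq-hom} with the same property. This contradicts (N).

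\subsubsection*{Step 4 -- Conclusion}
Suppose that \eqref{eq-cond} fails for every $S$. Then the spaces $\cM_S(0)$ with $\cL_S(0)\ne\R^n$ form a finite family of proper subspaces. Choose $v$ outside their union. By Assumption \ref{ass-2}, $r$ could have been chosen so small that $v\notin\cM_S(x)$ for all these $S$ and all $x\in\Omega$.

Let $x\in\Sp$. If $\cL_{S(x)}(x)=\R^n$, then $\W(x)=\R^n$ by Lemma \ref{lem-str}~a), contrary to Step 3. Hence $\cL_{S(x)}(0)\neq\R^n$. By Lemma \ref{lem-str}~b), $\W(x)\subseteq\cM_{S(x)}(x)$, so $v\notin\W(x)$. Lemma \ref{lem-deg} with $\mathcal C=\W$ now contradicts Step 3. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop-suf}}\label{app-suf}

Let $W=\max\{|y|,\|z\|\}$. Take $\cN=\{W\le r\}$ inside the chart and so small that the rank condition holds on it. In the global case $r$ is arbitrary. For every gain,
\begin{align*}
\dot V=-\kappa(\|z\|^2-y^2)\sum_{k\ge2}a_k(g_kV)^2\le0.
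\end{align*}
Where $|y|\ge\|z\|$, only $u_1$ acts, and $y\dot y\le0$ because $h(z)\le\|z\|/2$. Thus $W$ is nonincreasing, which gives uniform stability and the invariance of $\cN$.

Uniform attractivity is checked with limiting zeroing-output solutions, as in \cite{LTSM}. If it fails for $\A_\varepsilon$, then for some $\eta>0$ there are solutions with $\eta\le W\le r$ on arbitrarily long intervals. Since $V$ is monotone and bounded, these contain subintervals whose lengths tend to infinity and on which the decrease of $V$ tends to zero. Translate their midpoints to zero. Pass to a subsequence along which the states converge locally uniformly, the gains converge weak*, and the phases of the sine converge.

The limit is a solution on $\R$ with a gain $\bar a$ in $[\varepsilon,1]^m$, with $\eta\le W\le r$, and with $V$ constant. Hence $u_k=0$ along it for $k\ge2$, $z$ is constant, and
\begin{align*}
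\dot y=\bar a_1(t)\big(-y+h(z)\sin(t+\phi)\big).
\end{align*}
Boundedness on $\R$ implies $|y|\le h(z)$. Therefore $z\ne0$ and $\kappa(\|z\|^2-y^2)>0$, so $g_kV=0$ along the solution.

Since $h(z)>0$, the function $y$ is not constant. Thus each $g_kV(\cdot,z)$ vanishes on a common interval. Because $g_1V\equiv0$, one has $\partial_y^l(g_kV)=(\ad_{g_1}^lg_k)V$. The rank condition now gives $\mathrm dV=0$ on that interval, which contradicts $z\ne0$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop-list}}\label{app-list}

The key lemma imitates a stepping motor. The state is attracted to a fine grid, and the grid is then moved a little.

\begin{Lemma}\label{lem-lock}
Let $Q$ be an open box with first coordinate $\xi$. Let $Y=\chi\partial_\xi$ with $\chi\in C_c^\infty(Q)$, and let $\eta>0$. Then there are fields $Y_j=f_j\partial_\xi$ with $f_j\in C_c^\infty(Q)$, $j=0,\dots,J$, such that
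\begin{align*}
\|e^{s_JY_J}\circ\cdots\circ e^{s_0Y_0}(x)-e^Y(x)\|\le\eta
\end{align*}
for all $x\in Q$ and all $s_0,\dots,s_J\ge1$.
\end{Lemma}

To treat all small scales with finitely many fields, the scale is made a variable. Choose $R_0$ such that the $g_k$ are nonzero and bracket generating on $\{\rho<R_0\}$, and fix $R\in(0,R_0)$. Let
\begin{align*}
\hat M=\{(x,s)\,|\,x\ne0,~|s|\rho(x)<R_0\}.
\end{align*}
The map $\Delta(x,s)=(\delta_2x,s/2)$ generates a free and proper action of $\mathbb Z$ on $\hat M$. By \eqref{eq-gs}, the fields $Z_k=\rho(x)g_k^s(x)$ are $\Delta$-invariant. They are tangent to the slices $s=\mathrm{const}$ and bracket generating on each slice. They also vanish nowhere. Indeed, a nonzero component of $g_k(0)$ must have weight one, and it is then a constant component of $g_k^0$.

In the rest of this proof, cutoff functions and fields are lifted from compactly supported ones on the quotient $\hat M/\mathbb Z$, so the fields are complete. Call $\chi Z_k$ \emph{elementary} if, on the quotient, $\chi$ is supported in a small flow box of $Z_k$ whose closure is compact and evenly covered.

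Consider the fields whose flows, for all real times, are locally uniform limits of compositions of elementary flows. By the Trotter and commutator formulas, they form a Lie algebra (compare \cite{AC}). By a partition of unity, this algebra contains every $\chi Z_k$. If $\chi'=1$ near $\supp\chi$, then
\begin{align*}
[\chi Z_k,\chi'Z]=\chi[Z_k,Z]-(Z\chi)Z_k.
\end{align*}
By induction, the algebra contains all cutoffs of all iterated brackets. Hence it contains every lifted field tangent to the slices.

Apply this to the field $-(\ln4)\sum_i\nu_ix_i\partial_i$, cut off outside $\{|s|\rho\le R\}$. Its time-one map divides $\rho$ by four on the compact set
\begin{align*}
\hat K=\{1\le\rho(x)\le2,~0\le s\rho(x)\le R\}.
\end{align*}
Thus a finite composition of elementary flows divides $\rho$ by at least three on $\hat K$. Replace each factor by the lifted fields of Lemma \ref{lem-lock}. For small $\eta$, uniform continuity on compact sets shows that the new composition divides $\rho$ by at least two on $\hat K$, for all durations $s_l\ge1$. By $\Delta$-invariance, the same holds wherever $0\le s\rho(x)\le R$.

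Now restrict to the slice $s=1$ and extend the fields by zero. This proves c). Each $v_l$ is $\rho$ times a bounded smooth function, which proves a). A nonconstant orbit of $F_l$ stays in one lift of a flow box, and $\ln\rho$ has the same finite oscillation on all these lifts. This proves b). In the homogeneous case, the same argument applies with $\hat M=\R^n\setminus\{0\}$ and $\Delta=\delta_2$, whose quotient is compact. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-pe}}\label{app-pe}

If $m=n$, take $u_k=-x^{\sf T}g_k(x)$ on a ball where the $g_k$ are independent. Then $\|x\|$ is nonincreasing. Fix a solution with $a\in\A(\tau,T)$, and take a limit of its translates as in Appendix \ref{app-suf}. The limit has constant norm, so $\bar a_ku_k=0$ almost everywhere, and it is a constant $\bar x$. Each $\bar a_k$ is positive on a set of positive measure. Hence $\bar x^{\sf T}g_k(\bar x)=0$ for all $k$, and $\bar x=0$.

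Now let $m<n$, and suppose that $u$ is $\A_{\rm pe}$-stabilizing, and hence $\A_+$-stabilizing. Use the notation of Appendix \ref{app-obs}, and let $\mathcal C$ consist of the finite sums of basic fields. For small $r$, some vector $v$ lies outside $\spn\{g_k(x)\,|\,k\in I\}$ for all $x\in\Sp$. By Lemma \ref{lem-deg}, some $\mathcal C(x)$ with $x\in\Sp$ is a subspace. The $g_k(x)$ are independent, so for each $k$ the point $x$ lies in both of the sets $U_k^{\pm1}$ or in neither.

On the interval $[(2k-2)P,2kP)$, switch off all inputs except the $k$th. If $x$ lies in neither set, put $a_k=1$ and let the state rest at $x$.

If $x$ lies in both, choose an interval $J_+$ in the first of the two periods and an interval $J_-$ in the second, with $\pm u_k\ge c>0$ on $J_\pm$ near $x$. Switch the input on for a short time in $J_+$, which moves the state a little along the orbit of $g_k$. Switch it on again in $J_-$ until the state is back at $x$. This is possible if the first time was short enough.

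Repeating this pattern with period $2mP$ gives a gain in $\A_{\rm pe}$ and a periodic solution through $x\in\cN\setminus\{0\}$, a contradiction. \hfill$\Box$

\section*{Proofs of the Technical Lemmas}

\subsection{Proof of Lemma \ref{lem-str}}

Let $\G_S\subseteq\G$ be the subgroup generated by the generators with index in $S$. We use the identity
\begin{multline}\label{eq-der}
\partial_{t_1}\cdots\partial_{t_l}\big|_{t=0}\,(e^{-t_1Z_1})_*\cdots(e^{-t_lZ_l})_*Z\\
=\ad_{Z_1}\cdots\ad_{Z_l}Z.
\end{multline}

a) Consider the fields $\psi_*(\chi g_k)$ with $\psi\in\G_S$, $k\in S$, and $\chi\in C_c^\infty(O_k)$. They and their negatives lie in $\W$, and they are sections of $\cL_S$ by \eqref{eq-inv}. Apply \eqref{eq-der} with cutoffs equal to one near $x$. It shows that their values at $x$ span $\cL_S(x)$. Finitely many of them therefore form a frame of $\cL_S$ near $x$, which proves the first claim.

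Suppose that a generator $e^{\chi g_j}$ sends $x$ to $y\ne x$. Then $j\in S$, so this map preserves both $\cL_S$ and $\W$. Hence $\W$ contains all sections of $\cL_S$ supported near $y$, and $S\subseteq S(y)$. The inverse map gives the opposite inclusion. Thus $S(\cdot)$ is constant on $L$, and $L$ is the $\G_S$-orbit of $x$. It lies in a leaf of $\cL_S$, and it is open there by Chow's theorem.

b) Let $Z=\psi_*(\sigma\chi g_k)$, where $\psi\in\G$ and $\sigma\chi g_k$ is basic, and suppose $Z(x)\ne0$. Then $\psi^{-1}(x)\in L\cap U_k^\sigma$, so $k\in S'$. A factor of $\psi$ with index $j\notin S$ has compact support in $O_j$, which is disjoint from $L$. Such a factor is the identity near every point of $L$. The other factors preserve $\D_{S,S'}$. Hence
\begin{align}\label{eq-sec}
\text{$Z$ is a section of $\D_{S,S'}$ near $x$.}
\end{align}
This proves $\W(x)\subseteq\D_{S,S'}(x)$.

Conversely, let $k\in S'$. Some field of $\W$ equals $g_k$ or $-g_k$ near some point $y\in L$. By a) and \eqref{eq-der}, $\spn\W(y)\supseteq\D_{S,S\cup\{k\}}(y)$. An element of $\G_S$ carries $y$ to $x$ and preserves both sides. Summing over $k\in S'$ proves b).

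c) Now $\W(x)=\D_{S,S'}(x)$. Express the vectors of a basis and their negatives as sums of values of fields $Z$ as in b). This gives fields $Z_1,\dots,Z_d\in\W$ that satisfy \eqref{eq-sec}, span $\D_{S,S'}$ at $x$, and obey $\sum_iZ_i(x)=0$. Some of them form a frame of $\D_{S,S'}$ near $x$.

Fix $k\in S'$ and a sign $\sigma$. Near $x$ there are smooth functions $f_i$ and $e_i$ with
\begin{align*}
\sigma g_k=\sum_if_iZ_i,\quad\sum_iZ_i=\sum_ie_iZ_i,\quad e_i(x)=0.
\end{align*}
Therefore $\sigma g_k=\sum_i\big(f_i+c(1-e_i)\big)Z_i$ for any constant $c$. For large $c$, the coefficients are positive near $x$. Multiplying by a cutoff, for both signs, gives $x\in O_k$. Thus $S'\subseteq S$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem-app}}

Since $u$ is periodic, reduced feedbacks can be concatenated. The end maps therefore form a semigroup, and so does their closure $\mathcal E$ under locally uniform convergence. Let $\mathcal C$ be the set of $Y\in\W$ for which the assertion holds. By the minimality of $\W$, it suffices to check i)--iii) for $\mathcal C$.

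For i), a cutoff of a basic field has the form $\sigma\chi g_k$ with $0\le\chi\in C_c^\infty(M\cap U_k^\sigma)$. A finite sum of small bump functions gives $b\in C_c^\infty((0,P)\times M)$ with
\begin{align*}
0\le b\le\max\{\sigma u_k,0\}
\end{align*}
and $\bar b(x)=\int_0^Pb(t,x)\,\mathrm dt>0$ on $\supp\chi$. Extend $b$ periodically in $t$. For large $N$, the choice $w_k=\sigma\chi b/(N\bar b)$, with the other components zero, is a reduced feedback on $(0,NP)$. Its map over one period is $\mathrm{id}+N^{-1}\sigma\chi g_k+O(N^{-2})$ in charts. Its end map therefore converges to $e^{\sigma\chi g_k}$.

For ii), closure under multiplication follows from the definition, and closure under addition follows from the Trotter formula.

For iii), let $Z=\chi_0g_k$ with $\chi_0\in C_c^\infty(O_k(\mathcal C))$, so that $\pm Z\in\mathcal C$. The flow of $Z$ belongs to $\G$ and leaves $M$ invariant. On each compact subset of $M$, the maps $\psi^{\pm1}=e^{\pm Z}$ coincide with the time-one maps of suitable cutoffs of $\pm Z$. Hence $\psi^{\pm1}\in\mathcal E$. For $Y\in\mathcal C$, it follows that
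\begin{align*}
e^{\chi\psi_*Y}=\psi\circ e^{(\chi\circ\psi)Y}\circ\psi^{-1}\in\mathcal E.
\end{align*}
Thus $\psi_*Y\in\mathcal C$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem-deg}}

Suppose that no $\mathcal C(x)$, $x\in\Sp$, is a subspace. Choose a sequence $Y_i$ that is dense in $\mathcal C$ for the maximum norm $\|\cdot\|_{\Sp}$ on $\Sp$, and consider the series
\begin{align*}
\sum_{i\ge1}2^{-i}Y_i/(1+\|Y_i\|_{\Sp}).
\end{align*}
For each $x\in\Sp$, some linear functional is nonnegative and not identically zero on $\mathcal C(x)$. By density, it is positive on the value of the series at $x$. Thus the series has no zero on $\Sp$, and the same is true of some partial sum $X\in\mathcal C$. Since $X(x)$ is never a positive multiple of $v$, the map $X:\Sp\to\R^n\setminus\{0\}$ has degree zero.

For small $t>0$, the map $e^{tX}-\mathrm{id}$ also has no zero on $\Sp$ and has degree zero. By Lemma \ref{lem-app}, so does $\Phi-\mathrm{id}$ for the end map $\Phi$ of some reduced feedback $w$ on $\Omega$. Extend $w$ by zero to $\R^n$.

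By appending zero periods, the number $N$ of periods in $w$ can be increased at will. For $a\equiv(1,\dots,1)$ the closed loop is periodic and asymptotically stable, so its solutions from the compact set $\Sp$ converge uniformly. Choose $N$ such that they all satisfy $\|x(NP)\|<r$.

Consider all solutions of \eqref{eq-hom} with $x(0)\in\Sp$ and $s\in[0,1]$. They exist on $[0,NP]$ and satisfy $x(NP)\ne x(0)$. For $s>0$ this follows from Definition \ref{def-stab} and (N), and for $s=0$ from the choice of $w$. For $s=1$ they also satisfy $\|x(NP)\|<r$.

These three properties persist when $u$ is replaced by a sufficiently close smooth approximation. Otherwise, take a sequence of offending solutions for approximations that converge locally uniformly. By Kamke's convergence theorem \cite[Ch.~II, Th.~3.2]{Har}, a subsequence converges to a maximal solution of \eqref{eq-hom}, uniformly on the compact subintervals of its domain. That domain contains $[0,NP]$, and the limit would violate one of the properties.

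For the smooth approximation, the maps $x(0)\mapsto x(NP)-x(0)$, $s\in[0,1]$, form a homotopy without zeros on $\Sp$. At $s=0$ the degree is zero. At $s=1$ it is $(-1)^n$, because $\|x(NP)\|<\|x(0)\|$. This is a contradiction. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Bro} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp. 181--191.

\bibitem{Cor92} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol. 5, pp. 295--312, 1992.

\bibitem{Pom} J.-B. Pomet, ``Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift,'' \emph{Systems Control Lett.}, vol. 18, pp. 147--158, 1992.

\bibitem{Cor94} J.-M. Coron, ``Linearized control systems and applications to smooth stabilization,'' \emph{SIAM J. Control Optim.}, vol. 32, pp. 358--386, 1994.

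\bibitem{Sam} C. Samson, ``Control of chained systems: Application to path following and time-varying point-stabilization of mobile robots,'' \emph{IEEE Trans. Autom. Control}, vol. 40, pp. 64--77, 1995.

\bibitem{MPS} P. Morin, J.-B. Pomet, and C. Samson, ``Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop,'' \emph{SIAM J. Control Optim.}, vol. 38, pp. 22--49, 1999.

\bibitem{Zuy} A. Zuyev, ``Exponential stabilization of nonholonomic systems by means of oscillating controls,'' arXiv:1503.04413, 2015.

\bibitem{GHZ} V. Grushkovskaya, M. Hrani\v{c}kov\'a, and A. Zuyev, ``Hyperexponential stabilization of nonholonomic systems by oscillating controls,'' arXiv:2611.15324, 2026.

\bibitem{Sut} R. Suttner, ``Stabilization of control-affine systems by local approximations of trajectories,'' arXiv:1805.05991, 2018.

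\bibitem{LMS} D. A. Liz\'arraga, P. Morin, and C. Samson, ``Non-robustness of continuous homogeneous stabilizers for affine control systems,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.

\bibitem{MS} P. Morin and C. Samson, ``Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 4, pp. 1--35, 1999.

\bibitem{CJ} B. Christopherson and F. Jafari, ``Brockett openness profiles and gain-limited feedback stabilization,'' arXiv:2602.17847, 2026.

\bibitem{JSJ} W. Jongeneel, M. Scolamiero, and K. H. Johansson, ``On necessary conditions for feedback stabilizability when the control space is a fiber bundle,'' arXiv:2611.12143, 2026.

\bibitem{LTSM} T.-C. Lee, Y. Tan, Y. Su, and I. Mareels, ``Invariance principles and observability in switched systems with an application in consensus,'' arXiv:2006.02021, 2020.

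\bibitem{CCLS} A. Chaillet, Y. Chitour, A. Lor\'ia, and M. Sigalotti, ``Uniform stabilization for linear systems with persistency of excitation: The neutrally stable and the double integrator cases,'' arXiv:math/0702687, 2007.

\bibitem{CS} Y. Chitour and M. Sigalotti, ``On the stabilization of persistently excited linear systems,'' arXiv:0810.2122, 2008.

\bibitem{SJK} R. Sepulchre, M. Jankovi\'c, and P. V. Kokotovi\'c, \emph{Constructive Nonlinear Control}. Springer, 1997.

\bibitem{Her} H. Hermes, ``Nilpotent and high-order approximations of vector field systems,'' \emph{SIAM Rev.}, vol. 33, pp. 238--264, 1991.

\bibitem{Bel} A. Bella\"iche, ``The tangent space in sub-Riemannian geometry,'' in \emph{Sub-Riemannian Geometry}. Birkh\"auser, 1996, pp. 1--78.

\bibitem{Jur} V. Jurdjevic, ``The geometry of the plate-ball problem,'' \emph{Arch. Rational Mech. Anal.}, vol. 124, pp. 305--328, 1993.

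\bibitem{JK} V. Jurdjevic and I. Kupka, ``Control systems subordinated to a group action: Accessibility,'' \emph{J. Differential Equations}, vol. 39, pp. 186--211, 1981.

\bibitem{AC} A. A. Agrachev and M. Caponigro, ``Controllability on the group of diffeomorphisms,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 26, pp. 2503--2509, 2009.

\bibitem{Har} P. Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\end{thebibliography}

\end{document}
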